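\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{open}{Open Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\DS}{\mathtt{DS}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\Dim}{\mathtt{dim}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\KL}{K_{\mathtt{learn}}}
\newcommand{\Kcov}{K_{\mathtt{cov}}}
\newcommand{\Kcomp}{K_{\mathtt{comp}}}
\newcommand{\KUC}{K_{\mathtt{UC}}}

\title{No Dimension Characterizes List Sample Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

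\begin{document}
\maketitle

\begin{abstract}
In binary classification the VC dimension determines whether a class is learnable, whether it satisfies uniform convergence, and whether it has a finite sample compression scheme. Hanneke, Moran and Waknine showed that in list learning the dimension that governs learnability does not govern compression. We ask whether some other dimension does.

We prove that none does, already for three labels and lists of size two. For every $r$ we construct a class that has no finite $2$-list compression scheme, although its restriction to any $r$ points is covered by a $2$-list class of graph dimension one. It follows that no dimension defined by first-order conditions characterizes list compressibility. The same holds for having a list cover with uniform convergence, and for having list covers of polynomial size. We also show, for every constant $s\ge3$, that it is coNP-hard to distinguish compression size at most $3$ from compression size greater than $s$. Hence, unless $\mathrm P=\mathrm{NP}$, no efficiently testable parameter characterizes list compression or ordinary multiclass compression.

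Finally, we determine all possible values of the four list sizes needed for learning, covering, compression and uniform convergence. In particular, coverability does not imply compressibility. Our constructions are elementary and do not use the refutation of the Alon--Saks--Seymour conjecture.
\end{abstract}

\section{Introduction}

A list learner answers each test point with $k$ labels, and succeeds if the true label is among them. This model describes top-$k$ prediction, and it is a central tool in the theory of multiclass classification \citep{BCDMY}. \citet{CP} proved that a class is $k$-list learnable exactly when its $k$-DS dimension is finite.

For binary classes, one dimension explains more than learnability. \citet{LW} asked whether every class of finite VC dimension has a finite sample compression scheme. \citet{MY} proved that it does, and \citet{Cai} recently reduced the size to $O(d^2\log^2d)$. The equivalence between learnability and compressibility extends to all finite label spaces \citep{DMY}.

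The equivalence fails for partial concept classes \citep{AHHM} and for infinite label spaces \citep{Pab24}, where the optimal size on samples of length $n$ is now known to be $\Theta(d\log n)$ \citep{Pab26a}. \citet*{HMW} showed that for lists it fails over just three labels. These lower bounds have a common proof. A compression scheme yields a cover of polynomial size on every finite set, and counterexamples to the Alon--Saks--Seymour conjecture \citep{Goos,BBGJK,Pab26b} yield learnable classes without such covers.

These results exclude one candidate dimension, and they leave open which classes can be compressed. Multiclass learnability was once in a similar position: the Natarajan dimension turned out not to characterize it, but the DS dimension does \citep{BCDMY}. In this work we show that the list version of the sample compression conjecture cannot be repaired in this way.

\subsection{Our Contribution}

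We compare four properties of a class $\C$ over a finite label space, all taken from \citet{HMW}. Each implies the next; formal definitions appear in Section~\ref{sec:defs}.
\begin{enumerate}
\item $\C$ is covered by a $k$-list class that satisfies \emph{uniform convergence}. Empirical risk minimization over this cover then learns $\C$.
\item $\C$ is $k$-list \emph{compressible}: it has a $k$-list sample compression scheme of finite size.
\item $\C$ is $k$-list \emph{coverable}: on any $n$ points it is covered by $\mathrm{poly}(n)$ many $k$-list functions.
\item $\C$ is $k$-list PAC \emph{learnable}.
\end{enumerate}

\subsubsection{Sample Compression and Dimensions}

The theorem of Moran and Yehudayoff is a local-to-global principle. If a binary class is simple on every set of $d+1$ points, then samples of every length can be compressed to a bounded size. This suggests the following question.
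\begin{center}
\emph{Can list compressibility be recognized by looking at boundedly many points at a time?}
\end{center}
The answer is negative, even under a very strong local assumption.

\begin{framed}
\begin{theorem}[Local Uniform Convergence vs.\ Compressibility]\label{t:main}
For all $m,r\ge2$ there is a countable class $\C$ over $m$ labels with the following properties.
\begin{enumerate}
\item The restriction of $\C$ to any $r$ points has a $2$-list cover of graph dimension at most $1$, and a $2$-list compression scheme of size $1$.
\item The restriction of $\C$ to any $n\ge1$ points has a $2$-list cover of size at most $(m+1)n^2$.
\item $\C$ has no finite $(m-1)$-list compression scheme.
\end{enumerate}
\end{theorem}
\end{framed}

By Item 2 the class is $2$-list learnable. Thus $m=3$ recovers the main theorem of \citet{HMW}, and $m=k+1$ recovers their separation of $2$-list learning from $k$-list compression. Item 2 also shows that counting covers is an incomplete method: it cannot detect that this class is incompressible. Coverability has a local-to-global failure of its own.

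\begin{framed}
\begin{theorem}[Local Compressibility vs.\ Coverability]\label{t:cover}
For all $m,r\ge2$ there is a countable $2$-list learnable class over $m$ labels that is not $(m-1)$-list coverable, although its restriction to any $r$ points has a $2$-list compression scheme of size $1$.
\end{theorem}
\end{framed}

To rule out every dimension we must say what a dimension is. We require only that, for each $d$, the statement ``the dimension is at least $d$'' can be written as a first-order sentence about points and concepts. This extends the finite character condition of \citet{BHMSY}. Over a finite label space it includes the VC, Natarajan, graph, $k$-DS, Littlestone and teaching dimensions, the star number, and their duals.

\begin{framed}
\begin{theorem}[No Dimension]\label{t:nodim}
Let $2\le k<m$. For classes over $m$ labels, none of the following properties is characterized by the finiteness of a dimension:
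\begin{itemize}
\item having a $k$-list cover that satisfies uniform convergence;
\item $k$-list compressibility;
\item $k$-list coverability.
\end{itemize}
The same is true for partial binary classes with $k=1$.
\end{theorem}
\end{framed}

So learnability is the only one of the four properties that has a dimension. For partial binary classes, the first property is the existence of a disambiguation of finite VC dimension, studied by \citet{AHHM} and \citet{CHHH}. The closest result of this kind is due to \citet{BHMSY}, who excluded a dimension for EMX learning by proving independence from the axioms of set theory. Our obstruction comes from finite combinatorics. It resembles the existence of graphs with large girth and large chromatic number \citep{Erdos}.

\subsubsection{Efficiently Testable Parameters}

A useful parameter need not be first-order. It might be a rank or the value of a linear program. It might also have witnesses of unbounded size, as the DS dimension does when the number of labels is unbounded. Call a parameter of finite classes \emph{efficiently testable} if, for each fixed $d$, one can decide whether it is at least $d$ in time polynomial in the table of the class. The DS dimension has this property for any number of labels.
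\begin{center}
\emph{Is compression size controlled by an efficiently testable parameter?}
\end{center}

\begin{framed}
\begin{theorem}[Hardness of Compression Size]\label{t:hard}
For every $s\ge3$ there is a polynomial-time algorithm that maps a 3CNF formula $\varphi$ to the table of a finite class $\C_\varphi$ over $\{0,1,2\}$ such that:
\begin{itemize}
\item if $\varphi$ is unsatisfiable, then $\C_\varphi$ has a $2$-list compression scheme of size $3$;
\item if $\varphi$ is satisfiable, then $\C_\varphi$ has no $2$-list compression scheme of size $s$.
\end{itemize}
Hence, unless $\mathrm P=\mathrm{NP}$, no efficiently testable parameter is bounded on exactly those families of finite classes that have bounded $2$-list compression size. Both statements also hold for ordinary ($1$-list) compression when the number of labels is unrestricted.
\end{theorem}
\end{framed}

For binary classes and large $s$, the corresponding gap problem is solved in polynomial time by testing the VC dimension.

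\subsubsection{Uniform Convergence and the Hierarchy of List Sizes}

Let $\KUC(\C)$, $\Kcomp(\C)$, $\Kcov(\C)$ and $\KL(\C)$ be the least $k$ for which $\C$ has each of the four properties. \citet{HMW} showed that $\Kcov$ can be arbitrarily large when $\KL=2$. We determine every relation among the four numbers.

\begin{framed}
\begin{theorem}[All Possible List Sizes]\label{t:hier}
There is a class over $m$ labels with $(\KL,\Kcov,\Kcomp,\KUC)=(k_1,k_2,k_3,k_4)$ if and only if
\[
k_1=k_2=k_3=k_4=1\qquad\text{or}\qquad 2\le k_1\le k_2\le k_3\le k_4\le m .
\]
\end{theorem}
\end{framed}

The gap between $\Kcov$ and $\Kcomp$ comes from Theorem~\ref{t:main}. The gap between $\Kcomp$ and $\KUC$ uses the transposition idea of \citet{CHHH}, who applied it to partial binary classes.

\paragraph{Organization.}
Section~\ref{sec:defs} contains the definitions, and Section~\ref{sec:overview} describes the main ideas. Theorem~\ref{t:main} is proved in Section~\ref{sec:comp}, and Theorem~\ref{t:cover} in Section~\ref{sec:cov}. Theorems~\ref{t:nodim} and~\ref{t:hard} are proved in Section~\ref{sec:dim}, and Theorem~\ref{t:hier} in Section~\ref{sec:uc}. Section~\ref{sec:open} lists open questions.

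\section{Basic Definitions}\label{sec:defs}

\subsection{Generalization}

Unless stated otherwise, the label space is $\Y=\{0,\dots,m-1\}$. A \emph{class} is a set $\C\subseteq\Y^\X$. A \emph{partial class} is a set $\F\subseteq(\Y\cup\{\star\})^\X$, where $\star$ means ``undefined''. A \emph{sample} is a finite sequence of examples in $\X\times\Y$. It is \emph{realizable} if one concept agrees with all its examples.

A \emph{$k$-list function} $h$ assigns to each point a set of at most $k$ labels.\footnote{Requiring exactly $k$ labels changes none of the four properties. Pad each list with the smallest missing labels. By the Sauer--Shelah--Perles lemma, this keeps a finite graph dimension finite.} It is \emph{consistent} with a sample if $y\in h(x)$ for all its examples $(x,y)$. Its loss under a distribution is $\Pr[y\notin h(x)]$. A class is \emph{$k$-list learnable} if some rule that outputs $k$-list functions has expected loss tending to $0$ with the sample size, uniformly over realizable distributions. A set $\H$ of list functions satisfies \emph{uniform convergence} if empirical losses converge to true losses, uniformly over $\H$ and over all distributions.

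\subsection{List Sample Compression and Covers}

\begin{definition}[Compression]
A \emph{$k$-list compression scheme of size $s$} for a (partial) class is a map $\rho$ from sequences of at most $s$ examples to $k$-list functions, such that for every realizable sample $S$ there is a sequence $T$ of at most $s$ examples of $S$ with $\rho(T)$ consistent with $S$. The class is \emph{$k$-list compressible} if it has such a scheme for some finite $s$.
\end{definition}

The sequence $T$ is ordered and may repeat examples. Any bounded amount of side information can therefore be simulated by increasing $s$.

\begin{definition}[Covers]
A list function $h$ \emph{covers} a partial concept $f$ if $f(x)\in h(x)$ whenever $f(x)\neq\star$. A \emph{$k$-list cover} of a (partial) class is a set of $k$-list functions such that each concept is covered by one of them. The class is \emph{$k$-list coverable} if there is a polynomial $p$ such that its restriction to any $n$ points has a $k$-list cover of size at most $p(n)$.
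\end{definition}

\subsection{Combinatorial Dimensions}

The \emph{graph dimension} $\G(\H)$ is the VC dimension of the family of sets $\{(x,y):y\in h(x)\}$, $h\in\H$. By the theorem of \citet{VC}, $\H$ satisfies uniform convergence if and only if $\G(\H)<\infty$.

A \emph{pseudo-cube of rank $k$} is a nonempty finite set $B\subseteq\Y^n$ in which, for every coordinate, each vector has at least $k$ neighbors that differ from it in that coordinate only. The dimension $\DS_k(\C)$ is the supremum of all $n$ such that the restriction of $\C$ to some $n$ points contains a pseudo-cube of rank $k$. Note that projections of pseudo-cubes are pseudo-cubes of the same rank. A class is $k$-list learnable if and only if $\DS_k(\C)<\infty$ \citep{CP}.

We regard a class as a structure with two sorts, points and concepts, and one relation ``$c(x)=y$'' for each label $y$. For partial classes we add the relation ``$c(x)=\star$''.

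\begin{definition}[Dimension]\label{def:dim}
A \emph{dimension} is a map $\Dim$ from classes to $\mathbb N\cup\{\infty\}$ such that for every $d\in\mathbb N$ there is a first-order sentence that holds in $\C$ if and only if $\Dim(\C)\ge d$. It \emph{characterizes} a property if the classes with that property are exactly those with $\Dim(\C)<\infty$.
\end{definition}

\section{Technical Overview}\label{sec:overview}

We construct partial classes and then replace $\star$ by the label $0$. This adds one label to the lists in the upper bounds, and it preserves the lower bounds.

\paragraph{Hat guessing.}
Our basic class is a hat guessing game on a digraph, in the style of \citet{Riis}. Each vertex is a player whose hat is a long word over $\Y$. An arc $u\to v$ means that $u$ cannot see the hat of $v$. A point consists of a player, everything that she sees, and a prefix of her own hat. Its label is the next letter of her hat.

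If every $s$ players have a common out-neighbor, then any $s$ examples leave some hat hidden, and compression to size $s$ fails. If the digraph has no short cycles, then any few players can be lined up so that each sees all her predecessors. On their points the concepts look like branches of a tree. Digraphs with both properties exist.

\paragraph{Sparsification.}
To make the class coverable we make many copies of each point, and place each of many concepts on its own random choice of copies. There are enough concepts to defeat every reconstructor, but a small set of points meets few of them substantially. This follows the pattern of the probabilistic constructions of \citet{Erdos} and \citet{HH}.

\paragraph{Large covers.}
For Theorem~\ref{t:cover} a concept is a matrix. A point reveals about one column and asks which of $m$ candidates is a given row. Describing a point costs about as much as $2m+1$ columns, while a list function must constrain $\Omega(s)$ entries per row. The layout is related to the unambiguous DNFs of \citet{Pab26b}, in which a term reads one block and few variables of the other blocks. We use a large alphabet and direct counting in place of a lifting theorem.

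\paragraph{Hardness.}
For Theorem~\ref{t:hard} the players carry literals and clauses, and their views contain shares of keys to other hats. A set of players in which no three can open all the hats must be consistent and must mention every clause, so it describes a satisfying assignment. Generating the hats from polynomials of bounded degree keeps the class small. The keys adapt the revocation scheme of \citet{NP}.

\section{Sample Compression Proofs}\label{sec:comp}

\subsection{Technical Background}

\paragraph{Implications.}
We first record why each of the four properties implies the next. Item 1 below is the argument of \citet{MY}, and Item 2 is from \citet{HMW}.

\begin{lemma}\label{l:chain}
Over a finite label space:
\begin{enumerate}
\item A (partial) class with a $k$-list cover of finite graph dimension is $k$-list compressible.
\item A $k$-list compressible (partial) class is $k$-list coverable.
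\item A $k$-list coverable class is $k$-list learnable.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\H$ be the cover, $g=\G(\H)$ and $\varepsilon=1/(3k+3)$. For each realizable sequence $T$ fix $h_T\in\H$ consistent with $T$. Let $S$ be a nonempty realizable sample. By the $\varepsilon$-net theorem there is $s_1=s_1(g,k)$ such that, for every distribution on $S$, some $T\in S^{s_1}$ gives $h_T$ loss at most $\varepsilon$. By the minimax theorem there is a distribution on $S^{s_1}$ under which $h_T$ misses each example of $S$ with probability at most $\varepsilon$.

The dual of a family of VC dimension $g$ has VC dimension below $2^{g+1}$ \citep{Assouad}. So the $\varepsilon$-approximation theorem gives $T_1,\dots,T_{s_2}$, with $s_2=s_2(g,k)$, such that each example of $S$ is missed by at most a $2\varepsilon$ fraction of the $h_{T_i}$. Send these sequences. At a point $x$, output the labels that lie in more than a $k/(k+1)$ fraction of the lists $h_{T_i}(x)$. There are at most $k$ such labels, and the output is consistent with $S$.

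2. On $n$ points, the at most $(mn+1)^s$ possible reconstructions form a cover.

3. Suppose a restriction to $n$ points contains a pseudo-cube $B$ of rank $k$. Every proper prefix of a vector of $B$ extends within $B$ by at least $k+1$ different letters. Draw a vector of $B$ by choosing each letter uniformly among the possible ones. A fixed $k$-list function covers it with probability at most $(k/(k+1))^n$. Hence every cover has size at least $(1+1/k)^n$, and coverability implies $\DS_k<\infty$.
\end{proof}

\paragraph{Partial Concepts.}
The \emph{disjoint union} of partial classes is formed by making their domains disjoint and leaving each concept undefined outside its own domain. We use two local conditions.

\begin{definition}
Let $\F$ be a partial class. A point $x$ \emph{fixes} a point $x'$ if any two concepts that are defined at both points and agree at $x$ also agree at $x'$.
\begin{itemize}
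\item $\F$ is \emph{$r$-ordered} if every nonempty set of at most $r$ points contains a point that fixes all the others.
\item $\F$ is \emph{$r$-tree-like} if for every set $R$ of at most $r$ points there are finite words $(w_x)_{x\in R}$ and $(w_f)_{f\in\F}$, over an alphabet containing $\Y$, such that $w_xy$ is a prefix of $w_f$ whenever $x\in R$ and $f(x)=y\ne\star$.
\end{itemize}
\end{definition}

Both conditions are preserved by disjoint unions. For the first, points of different components fix each other vacuously. For the second, begin each word with the name of its component.

Let $\F^0$ be the total class obtained from $\F$ by replacing $\star$ with $0$. This is a variant of the minimal disambiguation of \citet{HMW} that reuses an existing label.

\begin{lemma}\label{l:partial}
Let $\F$ be a partial class.
\begin{enumerate}
\item If $\F$ is $r$-tree-like, then it is $r$-ordered, and its restriction to any $r$ points has a $1$-list cover of graph dimension at most $1$.
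\item If $\F$ is $r$-ordered, then there is a single $1$-list reconstructor $\rho_\F$ that compresses every realizable sample on at most $r$ distinct points to at most one example.
\item Every $k$-list cover or scheme for $\F^0$ is also one for $\F$. Conversely, a $1$-list cover or scheme for $\F$ gives a $2$-list one for $\F^0$, with no increase in size or graph dimension.
\item If $\F$ is $2$-ordered, then $\DS_2(\F^0)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. A point $x\in R$ with the longest word fixes the others: if $f(x)=y$ and $f(x')=y'$, then $w_{x'}y'$ is a prefix of $w_xy$. For the cover, let $h_f(x)=\{y: w_xy\text{ is a prefix of }w_f\}$. Consider two pairs $(x,y)$ and $(x',y')$. If one of $w_xy$ and $w_{x'}y'$ is a prefix of the other, then membership of one pair implies membership of the other. Otherwise no $h_f$ contains both. So the two pairs are not shattered.

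2. Let $\rho_\F(x,y)(x')=\{y'\}$ if $y'$ is the only label for which $(x,y),(x',y')$ is realizable, and let it be empty otherwise. Send an example whose point fixes the other points of the sample.

3. The first claim is immediate. For the second, add $0$ to every list, and discard the examples labeled $0$ before compressing. The pairs $(x,0)$ now belong to every function of the cover, so they lie in no shattered set.

4. Suppose that the restriction of $\F^0$ to $x,x'$ contains a pseudo-cube of rank $2$, where $x$ fixes $x'$. Some vector in it has a nonzero label at $x$. This vector and its neighbors in direction $x'$ take at least two nonzero labels at $x'$. This contradicts that $x$ fixes $x'$.
\end{proof}

\paragraph{Digraphs.}
An \emph{$(r,s)$-digraph} is a finite digraph that has no directed cycle of length at most $r$ (in particular no loop), and in which every set of at most $s$ vertices has a common out-neighbor. Their existence was proved by \citet{AHLNVW}, using a theorem of Haight in additive number theory. We include a direct construction, in the spirit of the finite models of \citet{Rosati}.

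\begin{lemma}\label{l:digraph}
For all $r,s\ge2$ there is an $(r,s)$-digraph.
\end{lemma}

\begin{proof}
Fix a set of $1+s+\dots+s^r$ symbols. A vertex is a tuple $(A_0,\dots,A_r)$ of sets of symbols with $|A_0|=1$, and with $|A_i|\le s^i$ and $A_0\cap A_i=\emptyset$ for $i\ge1$. Put an arc $A\to B$ if $A_{i-1}\subseteq B_i$ for all $1\le i\le r$. A cycle of length $\ell\le r$ through $A$ would give $A_0\subseteq A_\ell$, which is impossible. Given at most $s$ vertices, let $B_i$ be the union of their sets $A_{i-1}$ for $i\ge1$, and let $B_0$ consist of a symbol outside $B_1\cup\dots\cup B_r$. Then $B$ is a common out-neighbor.
\end{proof}

\subsection{Main Lemma: Hidden Hats}

\begin{definition}[Hat Class]
Let $\Omega$ be a finite set of \emph{worlds} and $Z$ a finite set of \emph{players}. Suppose that each player $z$ has a \emph{hat} $a_z:\Omega\to\Y^t$ and a \emph{view} $\view_z$, which is an arbitrary function on $\Omega$. The points of the \emph{hat class} are the triples $(z,\alpha,w)$, where $\alpha$ is a value of $\view_z$ and $w$ is a word over $\Y$ of length less than $t$. Each world $\omega$ defines a partial concept
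\[
f_\omega(z,\alpha,w)=\begin{cases}y&\text{if }\view_z(\omega)=\alpha\text{ and }wy\text{ is a prefix of }a_z(\omega),\\ \star&\text{if there is no such }y.\end{cases}
\]
A set $Z'\subseteq Z$ is \emph{$s$-hiding} if for every $T\subseteq Z'$ with $|T|\le s$ there is $z\in Z'$ with the following property. For a uniformly random world, $a_z$ is uniform in $\Y^t$ conditionally on $\view_z$ and on the views and hats of all players in $T$.
\end{definition}

\begin{lemma}\label{l:hide}
If $Z'$ is $s$-hiding and $(|Z'|t+1)^s(1-1/m)^t<1$, then the hat class has no $(m-1)$-list compression scheme of size $s$.
\end{lemma}

\begin{proof}
Let $S_\omega$ be the sample of all examples of $f_\omega$ that belong to players in $Z'$. They are indexed by the player and the length of the prefix, so there are $|Z'|t$ indices. Fix a reconstructor $\rho$ and a sequence $I$ of at most $s$ indices. Let $T$ be the set of players in $I$, and let $z$ be the player provided by the hiding property.

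Condition on $\view_z=\alpha$ and on the views and hats of $T$. This determines the examples $S_\omega[I]$, and hence $h=\rho(S_\omega[I])$. If $h$ is consistent with $S_\omega$, then each letter of $a_z$ lies in the list $h(z,\alpha,w)$, where $w$ is the word formed by the preceding letters. At most $(m-1)^t$ hats have this property. So $\rho(S_\omega[I])$ is consistent with $S_\omega$ with probability at most $(1-1/m)^t$. There are at most $(|Z'|t+1)^s$ sequences $I$, so in some world all of them fail.
\end{proof}

Given an $(r,s)$-digraph on a vertex set $V$, say that $u$ \emph{sees} $v$ if $u\ne v$ and there is no arc $u\to v$. Let $\F_{r,s}$ be the following hat class. The players are the vertices, and the worlds are all tuples $(a_v)_{v\in V}$ of words in $\Y^t$. The view of $u$ is the tuple of hats of the vertices she sees. We take $t$ large enough that $(|V|t+1)^s(1-1/m)^t<1$.

\begin{lemma}\label{l:hat}
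$\F_{r,s}$ is $r$-tree-like and has no $(m-1)$-list compression scheme of size $s$.
\end{lemma}

\begin{proof}
Let $T$ be a set of at most $s$ players, and let $z$ be a common out-neighbor. Then $z\notin T$, and no player in $T\cup\{z\}$ sees $z$. Hence $V$ is $s$-hiding and Lemma~\ref{l:hide} applies.

Now take at most $r$ points. Their players induce an acyclic digraph, so they can be listed as $u_1,\dots,u_p$ with all arcs pointing forward. Then $u_i$ sees $u_1,\dots,u_{i-1}$. Assign to a world the word $a_{u_1}\cdots a_{u_p}$. Assign to a point $(u_i,\alpha,w)$ the word $\alpha_{u_1}\cdots\alpha_{u_{i-1}}w$, where $\alpha_u$ is the hat of $u$ recorded in $\alpha$. If the point has label $y$ in the world, then its word followed by $y$ is a prefix of the word of the world.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Lemma~\ref{l:hat} already suffices for Items 1 and 3 of the theorem. The next lemma adds small covers.

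\begin{lemma}[Sparsification]\label{l:sparse}
For all $r,s\ge2$ there is a finite $r$-tree-like partial class $\F'_{r,s}$ that has no $(m-1)$-list scheme of size $s$, and whose restriction to any $n\ge1$ points has a $1$-list cover of size at most $(m+1)n^2$.
\end{lemma}

\begin{proof}
Let $\ell=\max(r,s+2)$ and $\F=\F_{\ell,s}$. Denote the domain of $\F$ by $X$, and put $N=|X|$. We let an integer $q$ tend to infinity while all other parameters stay fixed.

For $i=1,\dots,q^{s+2}$ draw a concept $f_i\in\F$ and a map $\tau_i:X\to[q]$, all uniformly and independently. Define $g_i$ on $X\times[q]$ by $g_i(x,\tau_i(x))=f_i(x)$, and by $\star$ elsewhere. Let $\F'$ consist of the concepts $g_i$. It is always $\ell$-tree-like: give $(x,j)$ the word of $x$, and give $g_i$ the word of $f_i$. We show that the other two properties hold with probability tending to $1$.

\emph{Incompressibility.} There are $\exp(O(q^{s+1}))$ possible $(m-1)$-list reconstructors of size $s$ on $X\times[q]$. Fix one of them, $\rho$. For any value of $\tau_i$, identifying $X$ with the graph of $\tau_i$ turns $\rho$ into a reconstructor on $X$. By Lemma~\ref{l:hat}, it fails on a sample realized by some $f\in\F$. With probability $1/|\F|$ we have $f_i=f$, and then $\rho$ fails on a sample realized by $g_i$. By independence, $\rho$ is a scheme for $\F'$ with probability at most $\exp(-q^{s+2}/|\F|)$. A union bound over $\rho$ completes this part.

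\emph{Covers of small sets.} Let $S$ be a set of $n\le Nm^N$ points. Call $i$ \emph{heavy} for $S$ if the graph of $\tau_i$ contains at least $s+3$ points of $S$. This has probability at most $(n/q)^{s+3}$. So $S$ has more than $n$ heavy indices with probability at most $(n^{s+3}/q)^{n+1}$. There are at most $(Nq)^n$ sets of size $n$. Hence, with probability $1-O(1/q)$, every such $S$ has at most $|S|$ heavy indices.

Cover each heavy $g_i$ by a function of its own. Every other $g_i$ is defined on at most $s+2\le\ell$ points of $S$. By Lemma~\ref{l:partial}, it is covered on $S$ by one of the $mn$ functions $\rho_{\F'}(x,y)$ with $(x,y)\in S\times\Y$. This gives a cover of size at most $(m+1)n$.

\emph{Covers of large sets.} Let $|S|=n>Nm^N$. Each concept is defined on at most $N$ points. So there are at most $(mn+1)^N$ restrictions to $S$, and a uniformly random function $S\to\Y$ covers a given one with probability at least $m^{-N}$. If we draw $mn^2$ such functions, the expected number of uncovered restrictions is at most
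\[
(mn+1)^N\exp(-mn^2m^{-N})<(mn+1)^Ne^{-mnN}<1 .
\]
So some choice of these functions is a cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\F$ be the disjoint union of the classes $\F'_{r,s}$ over $s\ge2$. It is $r$-tree-like and is not $(m-1)$-list compressible. If a set of $n$ points has $n_s$ points in component $s$, then the restriction of $\F$ to it has a $1$-list cover of size at most $\sum_s(m+1)n_s^2\le(m+1)n^2$. By Lemma~\ref{l:partial}, the class $\C=\F^0$ has all three properties.
\end{proof}

\section{Coverability Proofs}\label{sec:cov}

\begin{lemma}\label{l:matrix}
For all $m,r\ge2$ and $p\ge1$ there is an $r$-ordered partial class on a finite domain, of some size $M\ge2$, all of whose $(m-1)$-list covers have size greater than $M^p$.
\end{lemma}

\begin{proof}
\emph{The class.} Take an $(r,s)$-digraph on $V$ with $s=16(m+1)p$. Put $n=|V|$ and $B=V\times\{+,-\}$, and let $q$ be large. The concepts are indexed by the matrices $z\in[q]^{[n]\times B}$. We write $z_j$ for row $j$. For $j\in[n]$ and $v\in V$ let
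\[
\view_{j,v}(z)=\Bigl((z_{i,(v,+)})_{i<j},\ (z_{i,(v,-)})_{i>j}\Bigr)\in[q]^{n-1}.
\]
Let $B_v$ be the set of columns $(u,\pm)$ for which there is no arc $u\to v$. It contains $(v,+)$ and $(v,-)$. Call two rows \emph{$v$-separated} if they differ in every column of $B_v$.

A point is a tuple $x=(j,v,\alpha,(b_y)_{y\in\Y})$, where $\alpha\in[q]^{n-1}$ and the rows $b_y\in[q]^B$ are pairwise $v$-separated. Set $f_z(x)=y$ if $\view_{j,v}(z)=\alpha$ and $z_j=b_y$, and set $f_z(x)=\star$ if there is no such $y$. For $q\ge m$, the number of points satisfies $2\le M\le n^2q^{(2m+1)n}$.

\emph{The class is $r$-ordered.} The vertices of at most $r$ points induce an acyclic digraph. So one of these points, $x=(j,v,\alpha,(b_y))$, has no arc from its vertex to any of their vertices. Let $x'=(j',v',\alpha',(b'_y))$ be another of the points. If $j'=j$, then the label of $x$ determines $z_j$, and hence the label of $x'$. If $j'\ne j$, then $\alpha$ contains the entry of row $j'$ in one of the columns $(v,\pm)\in B_{v'}$, and at most one $b'_y$ has that entry. In both cases $x$ fixes $x'$.

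\emph{One list function covers few concepts.} Fix an $(m-1)$-list function $h$, and let $I$ be the set of matrices $z$ such that $h$ covers $f_z$. For each $j,v,\alpha$ consider the set of rows
\[
\{z_j : z\in I,\ \view_{j,v}(z)=\alpha\}.
\]
It does not contain $m$ pairwise $v$-separated rows, since these would form a point at which $h$ lists all $m$ labels. Choose a maximal pairwise $v$-separated subset, and let $L(j,v,\alpha)\subseteq[q]$ be the set of all entries of its rows. Then $|L(j,v,\alpha)|\le2mn$. By maximality, for each $z\in I$ there is a map $\beta:[n]\times V\to B$ with
\begin{equation}\label{eq:beta}
\beta(j,v)\in B_v\quad\text{and}\quad z_{j,\beta(j,v)}\in L\bigl(j,v,\view_{j,v}(z)\bigr)\qquad\text{for all }j,v.
\end{equation}
There are at most $(2n)^{n^2}$ maps $\beta$. We fix one that occurs and count the matrices satisfying \eqref{eq:beta}.

Mark the cells of the form $(j,\beta(j,v))$. Each row $j$ has more than $s$ marked cells. Otherwise the vertices of its marked columns would have a common out-neighbor $v$, and then $\beta(j,v)\notin B_v$. For each marked cell $(j,b)$ choose a \emph{witness} $v$ with $\beta(j,v)=b$.

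Given $B'\subseteq B$, call a marked cell $(j,b)$ with witness $v$ \emph{good} if $b\in B'$ and no column of $\{(v,+),(v,-)\}\setminus\{b\}$ lies in $B'$. For a uniformly random $B'$ this has probability at least $1/8$. So we can fix $B'$ with at least $ns/8$ good cells.

Now reveal the entries of $z$ in the following order. First reveal the columns outside $B'$. Then reveal each column in $B'$, by increasing row if its sign is $+$ and by decreasing row if its sign is $-$. When we reach a good cell $(j,b)$ with witness $v$, all of $\view_{j,v}(z)$ is known: each of its entries lies outside $B'$, or lies in column $b$ and was revealed earlier. By \eqref{eq:beta}, this cell has at most $2mn$ possible values. Therefore
\[
|I|\le\kappa\, q^{2n^2-ns/8},\qquad\text{where }\kappa=(2n)^{n^2}(2mn)^{2n^2}.
\]
There are $q^{2n^2}$ matrices, so every cover has size at least $q^{(2m+2)np}/\kappa$. Since $\kappa$ does not depend on $q$, this exceeds $M^p$ for large $q$.
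\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cover}]
Let $\F$ be the disjoint union of the classes of Lemma~\ref{l:matrix} over $p\ge1$. It is $r$-ordered and is not $(m-1)$-list coverable. By Items 2--4 of Lemma~\ref{l:partial}, the class $\F^0$ is as required.
\end{proof}

\section{Dimension and Hardness Proofs}\label{sec:dim}

\subsection{Proof of Theorem~\ref{t:nodim}}

We use the following compactness statement. For binary classes, its first part is due to \citet{BL}.

\begin{lemma}\label{l:compact}
Let $\C$ be a (partial) class over a finite label space. If every restriction of $\C$ to finitely many points has a $k$-list scheme of size $s$, then so does $\C$. The same holds for $k$-list covers of graph dimension at most $g$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the finite set of lists of size at most $k$. A reconstructor is an element of a power of $\mathcal L$, and each realizable sample imposes a closed condition on it. A cover is given by a table $(h_c(x))\in\mathcal L^{\C\times\X}$. The conditions on this table are that $c(x)\in h_c(x)$ wherever $c$ is defined, and that no $2^{g+1}$ rows shatter any $g+1$ pairs. These conditions are also closed. In both cases any finitely many conditions involve finitely many points, so they can be satisfied together. Tychonoff's theorem completes the proof.
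\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nodim}]
Suppose that $\Dim$ characterizes one of the first two properties, and let the sentence $\phi_d$ express $\Dim\ge d$. Let $\psi_r$ state that every restriction to at most $r$ points has a $2$-list cover of graph dimension at most $1$. This is a first-order sentence, because there are finitely many possible restrictions to $r$ points and each is described by a formula. Consider the theory consisting of all $\phi_d$, all $\psi_r$, and the axioms stating that each concept has exactly one value at each point and that distinct concepts differ somewhere.

The class $\C_r$ of Theorem~\ref{t:main} is not $k$-list compressible. By Lemma~\ref{l:chain} it has neither of the two properties, so $\Dim(\C_r)=\infty$. Thus $\C_r$ satisfies every $\phi_d$, as well as $\psi_1,\dots,\psi_r$. By the compactness theorem of first-order logic, the whole theory has a countable model, which is a class $\C$ with $\Dim(\C)=\infty$. By Lemma~\ref{l:compact}, $\C$ has a $2$-list cover of graph dimension at most $1$. It therefore has both properties, a contradiction.

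For coverability, use the classes of Theorem~\ref{t:cover}, and let $\psi_r$ state that every restriction to at most $r$ points has a $2$-list scheme of size $1$. The resulting model has infinite dimension. It also has a $2$-list scheme of size $1$, so it is $k$-list coverable.

For partial binary classes, run both arguments with $m=2$, using the partial classes $\F$ in place of $\F^0$ and $1$-lists in place of $2$-lists.
\end{proof}

\subsection{Proof of Theorem~\ref{t:hard}}

We construct a hat class $\F_\varphi$ over $\Y=\{0,1,2\}$. Throughout this subsection $s$ is a constant.

\paragraph{Players.}
Put $L=s(s+1)^2$ and fix an $(L,s)$-digraph on $V$. Let $\delta(v,v')$ be the length of a shortest directed path from $v$ to $v'$, and let $\Pi$ be the set of pairs with $1\le\delta(v,v')\le L$. Order the clauses of $\varphi$ cyclically, and write $i^+$ for the successor of the clause $i$.

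A player $z$ consists of a vertex $v_z$ and $L$ \emph{slots}. Each slot holds a clause together with one of its literals. Denote the clause in slot $\ell$ by $i(z,\ell)$. The set $Z$ of all players has size polynomial in $|\varphi|$.

Let $D=|V|+L$. Let $\FF$ be the field with $3^t$ elements, and fix a bijection between $\FF$ and $\Y^t$. Choose $t=O(\log|\varphi|)$ large enough that $(|Z|t+1)^s(2/3)^t<1$, and that the vertices, clauses, variables, players and $D$ dummy symbols can be identified with distinct nonzero elements of $\FF$. The \emph{revoked set} $\Rev(z)\subseteq\FF$ consists of the in-neighbors of $v_z$, the clauses in the slots of $z$, and enough dummy symbols to make its size exactly $D$.

\paragraph{Worlds, Hats and Views.}
A world consists of:
\begin{itemize}
\item a polynomial $P(\gamma,\eta,\zeta)$ over $\FF$, of degree at most $D$ in $\gamma$, at most $1$ in $\eta$, and at most $s$ in $\zeta$;
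\item univariate polynomials $Q$, and $A_{vv'},B_{vv'}$ for $(v,v')\in\Pi$, of degree less than $(s+1)L$ and with coefficients in $\FF^{s+1}$.
\end{itemize}
The worlds form a vector space over $\FF$ whose dimension depends only on $s$. The \emph{key} $K(g,u)$ is the polynomial $P(g,u,\cdot)$, regarded as a vector in $\FF^{s+1}$. The hat of $z$ is $a_z=P(0,0,z)$. The view of $z$ has four parts.
\begin{enumerate}
\item[(V1)] The polynomials $P(g,\cdot,z)$ for $g\in\Rev(z)$, and the polynomial $P(\cdot,z,z)$.
\item[(V2)] The key $K(v_z,z)$.
\item[(V3)] For each slot of $z$: the value $Q(\xi)$ if its literal is the variable $\xi$, and the value $Q(\xi)+K(0,0)$ if its literal is $\neg\xi$.
\item[(V4)] For each $(v,v')\in\Pi$: the polynomial $A_{vv'}$ if $v=v_z$, the polynomial $B_{vv'}$ if $v'=v_z$, and in all cases the masked key
\[
K\bigl(i(z,\delta(v,v'))^+,\,z\bigr)+A_{vv'}(z)+B_{vv'}(z).
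\]
\end{enumerate}
All hats and views are linear functions of the world. The table of $\F_\varphi$ has $|Z|\cdot3^{O(t)}$ entries and can be computed in polynomial time.

\begin{lemma}\label{l:open}
If $g\notin\Rev(z)$ and $u\neq z$, then $K(g,u)$ and the view of $z$ determine $a_z$.
\end{lemma}

\begin{proof}
Consider the difference of the polynomials $P(\cdot,\cdot,z)$ in two worlds that give $z$ the same view. By (V1) and the degree bounds, it equals $\lambda(\eta-z)\prod_{g'\in\Rev(z)}(\gamma-g')$ for some $\lambda\in\FF$. If the two worlds also have the same key $K(g,u)$, then the difference vanishes at $(g,u)$, so $\lambda=0$.
\end{proof}

\begin{lemma}\label{l:unsat}
If $\varphi$ is unsatisfiable, then $\F_\varphi$ has a $1$-list compression scheme of size $3$.
\end{lemma}

\begin{proof}
Let $U$ be the set of players that occur in a nonempty realizable sample. To \emph{send} a player means to send her example with the longest prefix. This reveals her view and the labels of all her examples in the sample. There are three cases, and the reconstructor tells them apart by the length of the message.

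\emph{Case 1: some $u\in U$ has no arc $v_u\to v_z$ with $z\in U$.} Send $u$, which reveals $K(v_u,u)$. For every other $z\in U$ we have $v_u\notin\Rev(z)$. Each sample point of $z$ contains her view, so by Lemma~\ref{l:open} the reconstructor can compute $a_z$ from that point and output the correct letter.

\emph{Case 2: two players in $U$, possibly equal, hold opposite literals.} Send both. By (V3) this reveals $K(0,0)$, whose value at $z$ is $a_z$ for every player $z$.

\emph{Case 3: neither of the above holds.} The literals held in $U$ are consistent and $\varphi$ is unsatisfiable, so some clause occurs in no slot of $U$. Since the order on the clauses is cyclic, there are $u\in U$ and $\ell\le L$ such that the clause $g=i(u,\ell)^+$ occurs in no slot of $U$.

Since Case 1 fails, the vertices of $U$ contain a directed cycle. Let $v$ lie on it. Along the cycle, $\delta(v,\cdot)$ starts at $0$ and grows by at most $1$ in each step. At the predecessor of $v$ it is at least $L$, since the digraph has no cycle of length at most $L$. Hence $\delta(v,v')=\ell$ for some $v'$ on the cycle.

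Send $u$, then a player with vertex $v$, and then a player with vertex $v'$. By (V4) this reveals $g$ and $K(g,u)$. We have $g\notin\Rev(z)$ for all $z\in U$, so the reconstructor proceeds as in Case 1.
\end{proof}

\begin{lemma}\label{l:sat}
If $\varphi$ is satisfiable, then $\F_\varphi$ has no $2$-list compression scheme of size $s$.
\end{lemma}

\begin{proof}
Fix a satisfying assignment, and let $Z'$ be the set of players all of whose literals are true. By Lemma~\ref{l:hide}, it suffices to show that $Z'$ is $s$-hiding.

Let $T\subseteq Z'$ with $|T|\le s$. Let $v^*$ be a common out-neighbor of the vertices of $T$, and put $W=\{v^*\}\cup\{v_u:u\in T\}$. There are at most $s(s+1)^2=L$ clauses of the form $i(u,\delta(v,v'))^+$ with $u\in T$ and $(v,v')\in\Pi\cap W^2$. Choose $z\in Z'$ with $v_z=v^*$ whose slots contain all of these clauses. The digraph has no loops, so $z\notin T$.

By linearity, it is enough to find one world in which $a_z\ne0$, while the hats of $T$ and the views of $T\cup\{z\}$ are all zero. Indeed, adding multiples of this world shifts $a_z$ arbitrarily and preserves everything on which we condition. Take
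\[
P(\gamma,\eta,\zeta)=(\eta-z)\prod_{g\in\Rev(z)}(\gamma-g)\prod_{u\in T}(\zeta-u).
\]
Then $a_z\neq0$, the hats of $T$ vanish, and (V1) vanishes for all players in $T\cup\{z\}$. Moreover, $K(g,u)=0$ whenever $g\in\Rev(z)$ or $u=z$. Since $v_u\in\Rev(z)$ for $u\in T$, part (V2) vanishes as well.

The slots of $T\cup\{z\}$ contain at most $(s+1)L$ variables, each with only one sign. So we can choose $Q$ by interpolation to make (V3) vanish.

Finally, let $(v,v')\in\Pi$. If both vertices lie in $W$, then by the choice of $z$ the corresponding keys in (V4) are zero for all players in $T\cup\{z\}$, and we take $A_{vv'}=B_{vv'}=0$. If $v\notin W$, then none of these players is given the polynomial $A_{vv'}$. We take $B_{vv'}=0$ and interpolate $A_{vv'}$ to cancel their at most $s+1$ keys. The remaining case, $v\in W$ and $v'\notin W$, is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hard}]
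Put $\C_\varphi=\F_\varphi^0$, and apply Lemmas~\ref{l:unsat}, \ref{l:sat} and~\ref{l:partial}.

For ordinary compression we use the free disambiguation \citep{Pab24,HMW}, in which each concept replaces $\star$ by a new label of its own. An example with such a label identifies the concept, and all other realizable samples are realizable by $\F_\varphi$. So the upper bound of $3$ is preserved. The lower bound is preserved because every sample realizable by $\F_\varphi$ remains realizable.

Now suppose that an efficiently testable parameter is bounded on exactly the families of bounded compression size. Then it is less than some $d$ on all classes with a scheme of size $3$. In turn, all classes on which it is less than $d$ have a scheme of some common size $s\ge3$. For this $s$, testing whether the parameter of $\C_\varphi$ is at least $d$ decides whether $\varphi$ is satisfiable.
\end{proof}

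\section{Uniform Convergence Proofs}\label{sec:uc}

It remains to separate compression from uniform convergence. The \emph{transpose} $\F^\top$ of a partial class $\F$ has domain $\F$, and has one concept $f\mapsto f(x)$ for each point $x$.

\begin{lemma}\label{l:dual}
Let $\F$ be the disjoint union of the hat classes $\F_{2,s}$ over $s\ge2$. Then $\F^\top$ has a $1$-list compression scheme of size $2$, but has no $(m-1)$-list cover of finite graph dimension.
\end{lemma}

\begin{proof}
We claim that for any two worlds there is at most one point at which both are defined and they disagree. At such a point $(v,\alpha,w)$, the worlds differ on the hat of $v$ and agree on every hat that $v$ sees. Of any two players one sees the other, because there are no cycles of length $2$. So $v$ is unique. Moreover, $\alpha$ is the common view of $v$, and $w$ is the longest common prefix of her two hats. This proves the claim.

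If all labels of a sample realizable by $\F^\top$ are equal, send one example and reconstruct a constant function. Otherwise send two examples with different labels. By the claim, they identify the concept.

Now suppose that $\{h_x\}$ is an $(m-1)$-list cover of $\F^\top$ of graph dimension $g<\infty$, where $h_x$ covers the concept of $x$. The functions $h'_f(x)=h_x(f)$ cover $\F$. For each label $y$, the Boolean matrix $1[y\in h_x(f)]$ has VC dimension at most $g$, so its transpose has VC dimension below $2^{g+1}$. Hence $\{h'_f\}$ has graph dimension below $m2^{g+1}$. By Lemma~\ref{l:chain}, $\F$ is $(m-1)$-list compressible. This contradicts Lemma~\ref{l:hat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hier}]
Lemma~\ref{l:chain} gives $k_1\le k_2\le k_3\le k_4$, and the constant list $\Y$ gives $k_4\le m$. A $1$-list learnable class over finitely many labels satisfies uniform convergence \citep[Theorem 4, with $k=1$]{HMW}. Such a class is its own cover, so $k_1=1$ forces $k_4=1$.

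Conversely, a class with one concept realizes $(1,1,1,1)$. Given $2\le k_1\le\dots\le k_4\le m$, take the following four classes, where the $i$-th uses the labels $\{0,\dots,k_i-1\}$. The entries follow from the cited results together with Lemmas~\ref{l:chain} and~\ref{l:partial}.
\begin{center}
\begin{tabular}{l|cccc}
 & $\KL$ & $\Kcov$ & $\Kcomp$ & $\KUC$\\ \hline
$\{0,\dots,k_1-1\}^{\mathbb N}$ & $k_1$ & $k_1$ & $k_1$ & $k_1$\\
the class of Theorem~\ref{t:cover} & $\le2$ & $k_2$ & $k_2$ & $k_2$\\
the class of Theorem~\ref{t:main} & $\le2$ & $\le2$ & $k_3$ & $k_3$\\
$(\F^\top)^0$ from Lemma~\ref{l:dual} & $\le2$ & $\le2$ & $\le2$ & $k_4$
\end{tabular}
\end{center}
Place them on disjoint domains, extend each concept by $0$ to the other three domains, and let $\C$ be the union.

Each of the four properties passes to subclasses and restrictions, and is preserved by extension with $0$. Each is also preserved by finite unions. For covers, take the union of the covers. For compression, name the class in the side information. For learning, choose among the learners on a validation sample. So each list size of $\C$ is the maximum of its column, and these maxima are $k_1,k_2,k_3,k_4$.
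\end{proof}

\section{Open Questions}\label{sec:open}

Theorems~\ref{t:main} and~\ref{t:cover} use different constructions, and we do not know whether one class can exhibit both failures.

\begin{open}
Is there a constant $g$ such that, for every $r$, some class over three labels is not $2$-list coverable, although each of its restrictions to $r$ points has a $2$-list cover of graph dimension at most $g$?
\end{open}

Every list learnable class compresses samples of length $n$ to size $O(\log n)$ \citep{HMW}. For fixed $r$ and $m$, the hard samples of $\F_{r,s}$ can be taken to have length $2^{O(s^r)}$. So Lemma~\ref{l:hat} gives a lower bound of only $\Omega((\log n)^{1/r})$. Local simplicity does not give bounded compression, but it might still improve on the logarithm.

\begin{open}
Suppose that every restriction of $\C$ to $r$ points has a $k$-list cover of graph dimension at most $g$, where $r$ is large in terms of $g$, $k$ and the number of labels. Can samples of length $n$ be $k$-list compressed to size $o(\log n)$?
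\end{open}

\end{document}
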